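# Time Spent Outside a Pointwise Gaussian Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalised local hazard plot is approximately standard normal at each time point when the model holds, and it is expected to lie inside a pointwise band most of the time. We study how often this expectation fails, in the worst case over all centred Gaussian processes with unit variance and all fixed weightings of time. For a band of pointwise level $\alpha$, the classical bound on the probability of being outside more than half the time is $2\alpha$. We prove that the worst case is $\alpha+O(\alpha^{1+c})$ as $\alpha\to0$, with universal constants. If one half is replaced by a fraction $q>2/3$, the worst case is exactly $\alpha$ for all sufficiently small $\alpha$. For $q<2/3$ it exceeds $\alpha$ at every level. In particular, the factor two in the 'twice the median' rule disappears at small levels for two-sided p-values from jointly normal statistics, whatever their number and correlations. The main tool is an intermediate value theorem for Gaussian families on arbitrary finite sets. The constants in these results are not sharp enough to give numerical guarantees at the 5% level.

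**Key words:** *Gaussian processes, goodness of fit, majority vote, median p-value, normalised local hazard plots, pointwise bands, sojourn times*

## 1. Introduction and summary

Hjort and Lumley (1993) check a parametric hazard model by plotting ${\rm NLH}(t)=D_n(t)/\hat\kappa(t)$, a contrast between nonparametric and parametric hazard estimates divided by its standard error. Their advice is that the curve of a correct model should remain between $\pm1.96$ for most of the time. The limit process has an intricate covariance, which depends on the model, the censoring and the weight function. Its maximum is poorly judged by the pointwise limits: their Remark 8A has a case where these are crossed with probability about 0.49. This paper asks whether the advice about *most of the time* can be given an error guarantee that needs no knowledge of the covariance.

Let $Z$ be a jointly measurable centred Gaussian process with unit variance, and let $\mu$ be a probability measure on its index set. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For $z>0$ and $0<q<1$ put
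$$\alpha=2\bar\Phi(z),\qquad S=\mu\{t:|Z(t)|>z\},\qquad M(q,z)=\sup_{Z,\mu}\Pr\{S>q\}.$$
A constant curve and Markov's inequality give
$$\alpha\le M(q,z)\le\alpha/q.\tag{1.1}$$
A curve taking two independent values, each for half the time, gives $M(q,z)\ge2\alpha-\alpha^2$ for all $q<\frac12$. The upper bound in (1.1) is therefore nearly attained just below one half. At one half itself, the lower bound is nearly the truth.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $z>0$,*
$$\alpha+2(1-\alpha)\bar\Phi(2z)\ \le\ M(\tfrac12,z)\ \le\ \alpha+C\alpha^{1+c}.$$

Thus the excess over $\alpha$ lies between two powers of $\alpha$. It vanishes beyond a second threshold.

**Theorem 2.** *(a) For each $q\in(\frac23,1)$ there is a $z_0(q)$ such that $M(q,z)=\alpha$ for all $z\ge z_0(q)$.*

*(b) If $q<\frac23$, then $M(q,z)>\alpha$ for all $z>0$.*

Theorem 1 rests on the following result. It says that a Gaussian family with a large expected maximum comes exponentially close to prescribed intermediate values, although the index set need not be connected in any sense.

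**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $(x_u)$ be a finite centred Gaussian family with variances at most one and ${\rm E}\max_u x_u\ge R>0$. Then, for any fixed numbers $t_u$ with $|t_u|\le cR$,*
$$\Pr\Bigl\{\min_u|x_u-t_u|>e^{-cR^2}\Bigr\}\le Ce^{-cR^2}.$$

The upper bound in (1.1) is Rüger's (1978) rule for combining tests, and it is sharp if only the marginal distributions are known. It is the source of the factor two in the median rules for repeated sample splitting (Meinshausen, Meier and Bühlmann, 2009) and in majority votes of confidence sets (Gasparin and Ramdas, 2024).

The closest earlier result is that of van de Wiel, Berkhof and van Wieringen (2009). They remove the factor under a multinormal model for the normal scores of the p-values. That is the one-sided situation, which also follows directly from Gaussian isoperimetry (Lemma 1 below). It does not cover two-sided p-values, or a curve that lies above the band in one period and below it in another.

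Berman (1992) treats high sojourns of a given process. The difficulty here is uniformity over all processes. Two clusters may each carry almost half the weight, and variables of arbitrarily small total weight may then decide the vote. Theorem 3 is used to control these variables.

For sums with random signs, Theorem 3 is of the kind proved by Karmarkar, Karp, Lueker and Odlyzko (1986) and Lueker (1998). Its proof uses rotations of two independent Gaussian vectors, a device familiar from proofs of Dvoretzky's theorem.

Section 2 collects preliminaries, and section 3 proves Theorem 3. The upper bounds in Theorems 1 and 2 are proved in sections 4 and 5. Section 6 gives the statistical consequences, and section 7 contains remarks and open questions. The examples in section 8 establish the lower bound in Theorem 1 and Theorem 2(b).

## 2. Preliminaries

**2.1. Notation and Gaussian tools.** For upper bounds it is enough to treat finite index sets. Indeed, draw $t_1,t_2,\ldots$ from $\mu$, independently of $Z$. The fraction $S_n$ of $i\le n$ with $|Z(t_i)|>z$ tends to $S$ almost surely, so $\Pr\{S>q\}\le\liminf\Pr\{S_n>q\}$.

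We therefore write $x_u=\langle u,x\rangle$, where $x$ is standard normal in a Euclidean space and $u$ runs through a finite family of unit vectors, with repetitions allowed. We call $u$ *out* when $|x_u|>z$. Replacing $u$ by $-u$ does not affect this. To *orient* $u$ towards $e$ is to choose its sign so that $\langle u,e\rangle\ge0$.

Let $d(u,v)=\arccos|\langle u,v\rangle|$ be the angle between lines, with closed balls $B(e,r)$. For a finite measure $\nu$ on the indices, $|\nu|$ is its total mass, and $\nu(x_u>z)$ is the mass of $\{u:x_u>z\}$.

The isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1974) says that the open $s$-neighbourhood of a set of probability $\Phi(a)$ has probability at least $\Phi(a+s)$. Applied to a set $E$ whose open $2z$-neighbourhood misses $-E$, it gives
$$|x+x'|\ge2z\ \text{ for all }x,x'\in E\quad\Longrightarrow\quad\Pr(E)\le\bar\Phi(z).\tag{2.1}$$
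We also use Gaussian concentration (Ledoux, 2001). If $F$ is $L$-Lipschitz, then for real $\beta$ and $\lambda>0$,
$${\rm E}\,e^{\beta(F-{\rm E}F)}\le e^{\beta^2L^2/2},\qquad\Pr\{F-{\rm E}F>L\lambda\}\le e^{-\lambda^2/2}.\tag{2.2}$$
For 1-Lipschitz $F_1,\ldots,F_J$ this implies
$${\rm E}\max_jF_j\le\max_j{\rm E}F_j+\sqrt{2\log J}.\tag{2.3}$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $z$, the dimension, the vectors or the weights. An event is *negligible* if its probability is at most $Ce^{-(1+c)z^2/2}$. Such a probability is $O(\alpha^{1+c/2})$ as $z\to\infty$.

**2.2. Excursions to one side.**

**Lemma 1.** *(a) For every finite measure $\nu$ and every $z>0$,*
$$\Pr\{\nu(x_u>z)>|\nu|/2\}\le\bar\Phi(z).$$

*(b) Let $q>\frac12$ and $0<r<\pi/2$. If every ball of radius less than $r$ has $\mu$-mass at most $2q-1$, then*
$$\Pr\{\mu(x_u>z)>q\}\le\bar\Phi(z/\cos r).$$

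*Proof.* Let $x,x'$ belong to the event in question. In (a) the two majorities share an index $u$, so $|x+x'|\ge x_u+x'_u>2z$.

In (b) they share indices of mass greater than $2q-1$. If $|x+x'|\le2z/\cos r$, these finitely many vectors would all make angles less than $r$ with $x+x'$, contrary to assumption. In both cases apply (2.1). ∎

**2.3. Large excursions are clustered.**

**Lemma 2.** *Fix $r,\eta\in(0,1)$. Outside a negligible event, with constants depending on $r$ and $\eta$, the following holds. If $S>\frac12$, there is an index $u$ such that the out indices in $B(u,r)$ have mass at least $S-\eta$.*

*Proof.* If $d(u,v)>r$, then $|u\pm v|\le2\cos(r/2)$. If both are out, one of $|x_u\pm x_v|$ exceeds $2z$. This has probability at most $4\bar\Phi(z/\cos(r/2))$.

By Markov's inequality, outside a negligible event such pairs have $\mu\times\mu$-mass at most $\eta/2$. Averaging over the out indices $u$ gives the claim. ∎

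## 3. An intermediate value theorem

In this section the vectors have length at most one. For a finite family $T$ and $\beta>0$ put
$$w(T)={\rm E}\max_{u\in T}x_u,\qquad V(T)={\rm E}\exp\Bigl(\beta\max_{u\in T}x_u\Bigr),$$
with $w(\emptyset)=-\infty$ and $V(\emptyset)=0$. These are functions of the set $T$. When $T$ is random they are computed with a fresh Gaussian vector. The function $V$ is subadditive, and Jensen's inequality and (2.2) give
$$\beta w(T)\le\log V(T)\le\beta w(T)+\beta^2/2.\tag{3.1}$$

We shall reveal $x$ in independent pieces of decreasing size, keeping only the indices that are on course for their targets. The function $V$ measures how much freedom the remaining indices have.

**3.1. One step.**

**Lemma 3.** *Let $w=w(T)$. Suppose that $\beta\le w/1000$, $10\le\lambda\le w/1000$ and $|y|\le8\lambda$. Put $T(x)=\{u\in T:|x_u-y|\le\lambda\}$. Then*
$$\Pr\{V(T(x))<e^{-\lambda^2}V(T)\}\le5e^{-\lambda^2/16}.$$

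*Proof.* Put $V=V(T)$, $s=y/w$ and $\bar s=(1-s^2)^{1/2}$. Let $x'$ be an independent copy of $x$. The vectors $g=sx+\bar sx'$ and $h=\bar sx-sx'$ are independent and standard normal, and
$$x=sg+\bar sh,\qquad x'=\bar sg-sh.$$
Let $u^*$ be the first maximiser of $g_u$ over $T$, and put $G=g_{u^*}$ and $H=h_{u^*}$. Given $g$, the variable $H$ is centred normal with variance at most one.

Let $\Gamma$ be the event that $|G-w|\le w/16$ and $|H|\le\lambda/2$. On $\Gamma$,
$$|x_{u^*}-y|\le|y|/16+\lambda/2\le\lambda,\qquad x'_{u^*}\ge G-s^2G-|sH|\ge G-72\lambda^2/w.$$
Using $x'$ to compute $V(T(x))$, we obtain
$$V(T(x))\ge e^{-\lambda^2/10}\{A(x)-A_0(x)\},$$
where $A(x)={\rm E}(e^{\beta G}\mid x)$ and $A_0(x)={\rm E}(e^{\beta G}1_{\Gamma^c}\mid x)$.

Conditioning on $g$ for the condition on $H$, and using Cauchy–Schwarz and (2.2) for the condition on $G$, gives
$${\rm E}A_0\le2Ve^{-\lambda^2/8}+\sqrt2\,Ve^{\beta^2-w^2/1024}\le4Ve^{-\lambda^2/8}.$$
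Hence $A_0\le Ve^{-\lambda^2/16}$, except with probability at most $4e^{-\lambda^2/16}$.

The function $\log A$ is Lipschitz with constant $\beta|s|\le\lambda/100$, and ${\rm E}A=V$. The first part of (2.2) gives ${\rm E}\log A\ge\log V-\lambda^2/20000$. The second part then gives $A\ge Ve^{-\lambda^2/50}$, except with probability at most $e^{-\lambda^2/2}$.

Finally, $e^{-\lambda^2/50}-e^{-\lambda^2/16}\ge e^{-\lambda^2/2}$ for $\lambda\ge10$. ∎

**3.2. Proof of Theorem 3.** We may assume that $R$ is large. Let $\eta$ be a small universal constant, chosen below, and put
$$\beta=R/2000,\qquad m=\eta R,\qquad K=\lfloor m^2\rfloor,\qquad b_k=\sqrt3\,2^{-k}.$$
Suppose that $|t_u|\le m$ for all $u$. With independent standard normal vectors $x^{(k)}$ we may write
$$x=\sum_{k=1}^Kb_kx^{(k)}+2^{-K}x^{(K+1)}.$$
The scaled residuals $r^{(k)}_u=(t_u-\sum_{j\le k}b_jx^{(j)}_u)/b_{k+1}$ satisfy
$$r_u^{(k+1)}=2(r_u^{(k)}-x_u^{(k+1)}).$$

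We construct nonempty sets $T_k$ and numbers $\lambda_k$, determined by $x^{(1)},\ldots,x^{(k)}$, such that $|r_u^{(k)}|\le4\lambda_k$ on $T_k$. Start with the whole family as $T_0$ and with $\lambda_0=m$.

Given $T_k$, divide $[-4\lambda_k,4\lambda_k]$ into 16 equal intervals and classify the indices by their residuals. Some class $T_k'$ has $V(T_k')\ge V(T_k)/16$. Let $y$ be the midpoint of its interval. Let $J_{k+1}$ be the smallest integer $j\ge10$ such that, with $\lambda=\lambda_k/2+j$,
$$V\{u\in T_k':|x_u^{(k+1)}-y|\le\lambda\}\ge e^{-\lambda^2}V(T_k').$$
Such an integer exists because $T_k'$ is finite. Let $\lambda_{k+1}$ be the corresponding $\lambda$, and let $T_{k+1}$ be the corresponding set. On this set
$$|r_u^{(k+1)}|\le2(\lambda_{k+1}+\lambda_k/4)\le4\lambda_{k+1},$$
as required.

It remains to show that the $\lambda_k$ stay moderate. Define universal constants $C_0$ and $C_1$ by
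$$e^{C_0}=e^{100/32}+5\sum_{j\ge10}e^{(j+1)^2/32-j^2/16},\qquad C_1=32(C_0+1).$$
Let $\tau$ be the first $k\le K$ with $J_1^2+\cdots+J_k^2>C_1m^2$, and let $\tau=\infty$ if there is none.

Consider $k\le K$ with $k<\tau$. The recursion $\lambda_{i+1}=\lambda_i/2+J_{i+1}$ and Minkowski's inequality give
$$\sum_{i=0}^k\lambda_i^2\le4(1+C_1)m^2.\tag{3.2}$$
Therefore
$$\log V(T_k')\ge\beta R-4(1+C_1)m^2-(K+1)\log16.$$
By (3.1) we can choose $\eta$ so small that this implies $w(T_k')\ge R/2$. We also require $2(1+C_1)^{1/2}\eta\le1/2000$.

Put $j_1=\lfloor C_1^{1/2}m\rfloor+1$. On $\{k<\tau\}$, Lemma 3 applies to $T_k'$ with $\lambda=\lambda_k/2+j$ whenever $10\le j<j_1$. For these $j$ and $k<K$ it gives
$$\Pr\{J_{k+1}>j\mid x^{(1)},\ldots,x^{(k)}\}\le5e^{-j^2/16}.$$
Let $\tilde J_{k+1}=\min(J_{k+1},j_1)1\{k<\tau\}$. The conditional mean of $\exp(\tilde J_{k+1}^2/32)$ is then at most $e^{C_0}$. Since $\tau\le K$ implies $\sum_{k\le K}\tilde J_k^2>C_1m^2$,
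$$\Pr\{\tau\le K\}\le\exp(C_0K-C_1m^2/32)\le e^{-m^2}.$$

On $\{\tau=\infty\}$, choose $u\in T_K$ without looking at $x^{(K+1)}$. Except with probability at most $2e^{-R^2/2}$ we have $|x_u^{(K+1)}|\le R$, and then (3.2) gives
$$|x_u-t_u|\le2^{-K}(4\lambda_K+R)\le2^{1-K}R.$$
As $K=\lfloor\eta^2R^2\rfloor$, the theorem follows. ∎

**3.3. A version with weights.** We need to know that a narrow window contains at least as much weight as the far tails, however small the weight in the tails may be.

**Lemma 4.** *There are universal constants $\gamma\in(0,\frac12]$ and $C$ with the following property. For each finite measure $\nu$ on a finite family of vectors of length at most one, and each $R>0$, there is a nonrandom $n\ge0$ such that*
$$\Pr\bigl\{\nu(|x_u|>R)\le n\le\nu(|x_u-t_u|\le e^{-\gamma R^2})\bigr\}\ge1-Ce^{-\gamma R^2}$$
*for every fixed choice of targets with $|t_u|\le\gamma R$.*

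*Proof.* Assume that $R$ is large. Let $W=\nu(|x_u|>R)$ and $\varepsilon=e^{-R^2/100}$. Among the finitely many values of $W$, let $n$ be the largest with $\Pr\{W\ge n\}\ge\varepsilon$. Then $\Pr\{W>n\}<\varepsilon$. If $n=0$ we are done, so assume $n>0$.

Form a random set $\Pi$, independent of $x$, by including each index $u$ independently with probability $1-e^{-\nu\{u\}/n}$. Put $p=\Pr\{w(\Pi)\le0.8R\}$. For each $x$ with $W\ge n$, the set $\Pi$ misses $\{u:|x_u|>R\}$ with probability at most $e^{-1}$. By (2.2),
$$\varepsilon(p-e^{-1})\le\Pr\Bigl\{w(\Pi)\le0.8R,\ \max_{u\in\Pi}|x_u|>R\Bigr\}\le2e^{-R^2/50}.$$
Thus $p\le\frac12$.

Let $D=D(x)=\{u:|x_u-t_u|\le e^{-\gamma R^2}\}$, and fix an $x$ with $\nu(D)<n$. The expected size of $\Pi\cap D$ is at most one, so it has at most three elements with probability at least $\frac34$. In that case (2.3) gives $w(\Pi)\le\max\{w(\Pi\setminus D),0\}+2$.

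Hence $w(\Pi\setminus D)\ge R/2$ with probability at least $\frac14$. Independently of $\Pi\setminus D$, the set $\Pi\cap D$ is empty with probability at least $e^{-1}$. Integrating over $x$,
$$\Pr\{\nu(D(x))<n\}\le4e\,\Pr\{w(\Pi)\ge R/2,\ \Pi\cap D(x)=\emptyset\}.$$
Condition on $\Pi$ and apply Theorem 3 with $R/2$ in place of $R$. For small enough $\gamma$ the right side is at most $Ce^{-\gamma R^2}$. ∎

## 4. The majority rule

We prove the upper bound in Theorem 1, for which we may assume that $z$ is large. With $\gamma$ from Lemma 4, put
$$\rho=\gamma/10,\qquad\Delta=\{1-\cos(\rho/2)\}/8,\qquad\sigma=\gamma\Delta/24,\qquad\delta=e^{-\gamma z^2}.$$
The net vote of a measure $\nu$ is
$$f_\nu(x)=\nu(|x_u|>z)-\nu(|x_u|\le z).$$
It is additive in $\nu$ and even in $x$. The event to be bounded is $A=\{f_\mu>0\}$.

Call an event *rare at* a unit vector $e$ if its conditional probability given $x_e=y$ is at most $Ce^{-c_0z^2}$ whenever $|y-z|\le\sigma^2z/10$. Here $C$ and $c_0$ are universal constants, chosen to serve in all three parts of the next lemma.

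**4.1. Three conditional estimates.**

**Lemma 5.** *(a) If $\nu$ is carried by indices with $d(u,e)\ge\sigma$, then $\{f_\nu>0\}$ is rare at $e$.*

*(b) If $\nu$ is carried by indices with $\langle u,e\rangle\ge\cos2\rho$, then $\{f_\nu>0\}\setminus E_\nu$ is rare at $e$, where*
$$E_\nu=\{\nu(x_u>z-3\delta)>|\nu|/2\}.$$

*(c) If $d(e_1,e_2)>\rho/2$ and $\nu_i$ is carried by $B(e_i,\sigma)$, then $\{f_{\nu_1}+f_{\nu_2}>0\}$ is rare at one or both of $e_1$ and $e_2$.*

*Proof.* Write $x_u=a_ux_e+\xi_u$, where $a_u=\langle u,e\rangle$. The family $(\xi_u)$ is independent of $x_e$ and has variances at most one.

(a) Here $|a_uy|\le(1+\sigma^2/10)z\cos\sigma\le(1-\sigma^2/5)z$. Each index is therefore out with conditional probability at most $2e^{-\sigma^4z^2/50}$. Apply Markov's inequality.

(b) Apply Lemma 4 to $(\xi_u)$, with $R=z$ and $t_u=z-\delta-a_uy$. These targets are admissible, since
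$$|t_u|\le1+|z-y|+2\rho^2y\le\gamma z.$$
If $x_u<-z$, then $|\xi_u|>z$. So outside a rare event,
$$\nu(x_u<-z)\le\nu(z-2\delta\le x_u\le z).$$
This gives $\nu(|x_u|>z)\le\nu(x_u>z-3\delta)$, and (b) follows.

(c) Orient the indices of $\nu_i$ towards $e_i$, and write $X_i=x_{e_i}$. Apply Lemma 4 to $\nu_i$, with the vectors $(u-e_i)/\sigma$, with $R=12z/\gamma$, and with all targets equal to $-12z$. Since $\sigma R=\Delta z/2$, there are nonrandom numbers $n_1,n_2$ such that
$$\nu_i(|x_u-X_i|>\Delta z/2)\le n_i\le\nu_i(-13\sigma z\le x_u-X_i\le-11\sigma z)$$
for $i=1,2$, except with unconditional probability at most $Ce^{-cz^2}$.

The law of $x$ given $X_j=y$ is the law of $x+(y-X_j)e_j$. Except with probability at most $2e^{-z^2/2}$, this shift has length at most $3z$. It then changes each $x_u-X_i$ by at most $3\sigma z$. Hence, outside an event that is rare at both $e_1$ and $e_2$,
$$\nu_i(|x_u-X_i|>\Delta z)\le n_i\le\nu_i(-16\sigma z\le x_u-X_i\le-8\sigma z),\qquad i=1,2.\tag{4.1}$$

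Now condition on $X_1=y$. The indices counted on the right of (4.1) for $i=1$ are inside the band. Thus $f_{\nu_1}\le|\nu_1|-2n_1$.

The conditional mean of $X_2$ has absolute value at most $(1-8\Delta)y\le(1-4\Delta)z$. So $|X_2|\le(1-\Delta)z$ outside a rare event. The left inequality in (4.1) for $i=2$ then gives $f_{\nu_2}\le2n_2-|\nu_2|$. Together,
$$f_{\nu_1}+f_{\nu_2}\le(|\nu_1|-2n_1)-(|\nu_2|-2n_2)$$
outside an event rare at $e_1$.

Conditioning on $X_2$ instead gives the negative of this nonrandom bound, outside an event rare at $e_2$. At least one of the two bounds is nonpositive. ∎

**4.2. Reduction to two directions.** Fix $r>0$ with $6r\le\min(\sigma^2/10,c_0/2)$. Call an index $u$ *heavy* if $\mu(B(u,r))>\frac13$. By Lemma 2 with $\eta=0.1$, outside a negligible event each $x\in A$ has out indices of mass at least $0.4$ within distance $r$ of a heavy index. If there is no heavy index, $A$ is negligible.

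Otherwise choose a maximal set of heavy indices at mutual distances greater than $2r$. Their balls of radius $r$ are disjoint, so there are at most two of them. Call them $e_1$ and $e_2$, with $e_2=e_1$ if there is only one. Outside a negligible event, each $x\in A$ has out indices of mass at least $0.4$ in one of the balls $B(e_i,3r)$.

If $u\in B(e_i,3r)$ is oriented towards $e_i$, then
$$\Pr\{|x_u-x_{e_i}|>6rz\}\le2e^{-2z^2}.$$
By Markov's inequality, it is a negligible event that mass $0.4$ of this ball is out while $|x_{e_i}|<(1-6r)z$. The event $|x_{e_i}|>(1+6r)z$ is also negligible. Up to a negligible event, therefore,
$$A\subset L_1\cup(-L_1)\cup L_2\cup(-L_2),\qquad L_i=\{|x_{e_i}-z|\le6rz\}.$$

We have $\Pr(L_i)\le\exp(-z^2/2+6rz^2)$. By the choice of $r$, *any event that is rare at $e_i$ has negligible intersection with $L_i$.*

**4.3. Completion of the proof.** Suppose first that $d(e_1,e_2)\le\rho/2$. Orient $e_2$ and all indices towards $e_1$, and let $\nu$ be the restriction of $\mu$ to $B(e_1,\rho)$. At both $e_1$ and $e_2$, Lemma 5(a) applies to $\mu-\nu$ and Lemma 5(b) applies to $\nu$. Thus $A\cap(L_1\cup L_2)\subset E_\nu$, up to a negligible event.

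Suppose next that $d(e_1,e_2)>\rho/2$. The balls $B(e_i,\sigma)$ are disjoint; let $\nu_i$ be the restrictions of $\mu$ to them. Apply Lemma 5(c), and apply Lemma 5(a) to $\mu-\nu_1-\nu_2$. It follows that $A\cap L_i$ is negligible for some $i$, say $i=2$. Now take $\nu=\nu_1$, oriented towards $e_1$. Parts (a) and (b) at $e_1$, applied to $\mu-\nu$ and $\nu$, show that $A\cap L_1\subset E_\nu$ up to a negligible event.

Since $A=-A$, in both cases $A\subset E_\nu\cup(-E_\nu)$ up to a negligible event. Lemma 1(a) gives
$$\Pr(A)\le2\bar\Phi(z-3\delta)+Ce^{-(1+c)z^2/2}.$$
As $\delta=e^{-\gamma z^2}$, the right side is at most $\alpha+C\alpha^{1+c}$. ∎

## 5. Exactness above two thirds

We prove Theorem 2(a). Constants in this section may depend on $q$. Put
$$\eta=(3q-2)/10,\qquad m=1-q+3\eta,$$
so that $2q-1=m+7\eta$. Let $A=\{S>q\}$, and suppose that $z$ is large and $\Pr(A)>\alpha$. We derive a contradiction.

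By Lemma 2, outside a negligible event each $x\in A$ has out indices of mass greater than $q-\eta$ in some ball of radius $0.01$. At least one such $x$ exists, since $\Pr(A)>\alpha$.

Let $B(e,r)$ be a ball of smallest radius with mass at least $m$. Then $r\le0.01$. If $r=0$, then $A\subset\{|x_e|>z\}$, because $m>1-q$. So $r>0$. Orient all indices towards $e$, and write
$$x=x_ee+\xi,\qquad x_u=a_ux_e+\xi_u,\qquad a_u\ge0.$$

**5.1. The case $r\ge z^{-2}$.** A ball of radius $0.01$ and mass greater than $q-\eta$ meets $B(e,r)$, and so lies in $B(e,0.03)$. For indices in the latter ball, $\xi_u$ has standard deviation at most $0.03$. It is thus a negligible event that mass $\eta$ or more of them have $\xi_u<-z$.

Consequently, up to a negligible event,
$$A\cap\{x_e\ge0\}\subset\{\mu(x_u>z)>q-2\eta\}.$$
Balls of radius less than $r$ have mass less than $m$, and $m<2(q-2\eta)-1$. By Lemma 1(b) the last event has probability at most
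$$\bar\Phi(z/\cos r)\le\bar\Phi(z)e^{-z^2r^2/2}.$$
By symmetry,
$$\Pr(A)\le\alpha e^{-1/(2z^2)}+Ce^{-(1+c)z^2/2}.$$
This is less than $\alpha$ for large $z$.

**5.2. The case $r<z^{-2}$.** For $|t|\le z$, pair the points $(z+t)e+\xi$ and $(z-t)e-\xi$. At these points the index $u$ takes the values $a_uz\pm s_u(t)$, where $s_u(t)=a_ut+\xi_u$.

Let $p_2(t)$ be the probability that both points lie in $A$, and $p_0(t)$ the probability that neither does. Let $p(t)$ be the probability that the second point lies in $A$. As $\xi$ and $-\xi$ have the same law, $p_0$ is even. Comparing $A\cap\{x_e>0\}$ with $\{x_e>z\}$ gives
$$\tfrac12\{\Pr(A)-\alpha\}\le\int_0^zp(t)\{\phi(z-t)-\phi(z+t)\}\,{\rm d}t+\int_0^z\{p_2(t)-p_0(t)\}\phi(z+t)\,{\rm d}t.\tag{5.1}$$

*The term with $p$.* If $t\ge0$ and the second point lies in $A$, then indices of mass at least $3\eta$ in $B(e,r)$ are out. They satisfy $|\xi_u|>t$, so $p(t)\le Ce^{-t^2/(2r^2)}$. Also
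$$\phi(z-t)-\phi(z+t)\le2\phi(z)zte^{zt}.$$
Since $zr\le1$, the first integral in (5.1) is at most $C\phi(z)zr^2$.

*The term with $p_2$.* Put $W=\mu(|\xi_u|>z)$, so that ${\rm E}W\le\alpha$. If one of the values $a_uz\pm s_u(t)$ is below $-z$, then $|\xi_u|>z$. The two values cannot both exceed $z$. Therefore both points can lie in $A$ only if $W>2q-1$. Hence
$$p_2(t)\le\min\{C\alpha,p(t)\}\le C\sqrt\alpha\,e^{-t^2/(4r^2)}.$$
The contribution to (5.1) is at most $C\phi(z)r\sqrt\alpha$.

*The term with $p_0$.* The function $F(t)=\mu(s_u(t)>0)$ is nondecreasing. The out indices have mass at most $F(t)+W$ at the first point, and at most $1-F(t)+W$ at the second. So if $W\le\eta$, neither point lies in $A$ when
$$1-q+\eta\le F(t)\le q-\eta.\tag{5.2}$$
We show that (5.2) often holds on an interval of length proportional to $r$.

Put $L=4/\sqrt\eta$, and let $\tau_u=-\xi_u/a_u$ when $a_u>0$. Each of the following statements fails with probability at most $\frac14$:

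1. $W\le\eta$.
2. The indices in $B(e,r)$ with $|\xi_u|\ge Lr/2$ have mass at most $\eta$.
3. The pairs with $a_u,a_v>0$, $d(u,v)\ge r$ and $|\tau_u-\tau_v|<\eta^2r$ have mass at most $8\eta^2$.

The first two follow from Markov's and Chebyshev's inequalities. For the third, $\tau_u-\tau_v$ is normal with standard deviation $|u/a_u-v/a_v|\ge\sin r\ge r/2$. Each pair is thus counted with probability at most $2\eta^2$, and Markov's inequality applies.

Suppose that all three statements hold. By the second,
$$F(-Lr)\le q-2\eta,\qquad F(Lr)\ge1-q+2\eta.$$
Let $I$ be the interval of $t\in[-2Lr,2Lr]$ satisfying (5.2), and assume that its length is less than $\eta^2r$. Then $F(-2Lr)<1-q+\eta$ and $F(2Lr)>q-\eta$, for otherwise $I$ would have length at least $Lr$. So $F$ crosses the whole range in (5.2) within an interval of length less than $\eta^2r$.

The indices whose $\tau_u$ lie in that interval have mass greater than $2q-1-2\eta=m+5\eta$. By the minimality of $r$, each has mass less than $m$ at distance less than $r$ from it. The pairs in the third statement then have mass at least $5\eta(m+5\eta)>8\eta^2$, a contradiction.

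Thus, with probability at least $\frac14$, we have $W\le\eta$ and $I$ has length at least $\eta^2r$. Since $p_0$ is even,
$$\int_0^{2Lr}p_0(t)\,{\rm d}t\ge\eta^2r/8.$$
On this range $\phi(z+t)\ge\phi(z)/2$ for large $z$. Inserting the three estimates in (5.1),
$$\tfrac12\{\Pr(A)-\alpha\}\le\phi(z)\,r\,\{C/z+C\sqrt\alpha-\eta^2/16\}.$$
The right side is negative for large $z$. This contradiction, with the lower bound in (1.1), proves Theorem 2(a). ∎

## 6. Statistical consequences

**6.1. Normalised local hazard plots.** Suppose that ${\rm NLH}$ converges in distribution, in the uniform norm on $[a,b]$, to a continuous centred Gaussian process with unit variance. Under the model this follows from the limit theory of Hjort (1990), provided its regularity conditions hold, $\kappa$ is continuous and positive on $[a,b]$, and $\hat\kappa$ is uniformly consistent. It covers plots of Types A, B and C, and those for parametric Cox regression.

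Fix a probability measure $\mu$ on $[a,b]$ in advance, for example normalised length, and put $S_n=\mu\{t:|{\rm NLH}(t)|>z\}$.

**Corollary.** *Under this assumption,*
$$\limsup_{n\to\infty}\Pr\{S_n>\tfrac12\}\le\alpha+C\alpha^{1+c}.$$
*If $q>\frac23$ and $z>z_0(q)$, then $\limsup_{n\to\infty}\Pr\{S_n>q\}\le\alpha$.*

*Proof.* The functional $Q(f)=\inf\{y:\mu(|f|>y)\le q\}$ is 1-Lipschitz in the uniform norm, and $S_n>q$ exactly when $Q({\rm NLH})>z$. By the portmanteau theorem the limit superior is at most $\Pr\{Q(Z)\ge z\}$. This is at most $M(q,z')$ for each $z'\in(0,z)$. Apply Theorems 1 and 2 and let $z'$ increase to $z$. ∎

Neither bound depends on the model, its number of parameters, the censoring or the weight function. No simulation is needed, in contrast to the method of Lin, Wei and Ying (1993). Nor is the curve transformed, as it is in Can, Khmaladze and Laeven (2026).

Under a fixed alternative, suppose that ${\rm NLH}/\sqrt n$ converges uniformly in probability to a discrepancy function. If this function is nonzero on a set of $\mu$-measure greater than $q$, then $\Pr\{S_n>q\}\to1$, however often it changes sign.

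**6.2. Median p-values and majority votes.** Let $p_1,\ldots,p_K$ be two-sided p-values from jointly normal statistics with standard normal marginals. Theorem 1 with equal weights gives
$$\Pr\{p_{(\lfloor K/2\rfloor+1)}\le\alpha\}\le\alpha+C\alpha^{1+c},$$
uniformly in $K$ and in the correlation matrix.

Similarly, take $K$ jointly normal unbiased estimators of one parameter, each with its usual $1-\alpha$ interval based on its known variance. The set of values covered by at least half of these intervals has coverage at least $1-\alpha-C\alpha^{1+c}$. The guarantee without normality is $1-2\alpha$.

## 7. Concluding remarks

**7A. Conventional levels.** The proofs do not give useful numerical values of $c$, $C$ or $z_0(q)$. At $\alpha=0.05$, all that is shown about $M(\frac12,z)$ is that it lies between $0.05008$ and $0.10$. Two simpler statements do hold at every level.

First, Lemma 1(a) shows that a curve lies above the band for most of the time, or below it for most of the time, with total probability at most $\alpha$.

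Second, if all correlations are nonnegative and $q>\frac12$, then
$$\Pr\{S>q\}\le\alpha+\alpha^2/(2q-1).\tag{7.1}$$
To see this, let $S^+$ and $S^-$ be the times above and below the band. If both are at most $\frac12$ and their sum exceeds $q$, then $S^+S^->(2q-1)/4$. By Slepian's (1962) inequality, $\Pr\{Z(s)>z,Z(t)<-z\}\le\alpha^2/4$, so ${\rm E}S^+S^-\le\alpha^2/4$. Markov's inequality and the first statement give (7.1).

This covers the normalised Brownian bridge that arises for the Type B plot of a constant hazard. For $\alpha=0.05$ and $q=\frac23$ it gives $0.0575$, against $0.075$ from (1.1).

**7B. Why isoperimetry alone is not enough.** Lemma 1(a) uses only the fact that any two majorities intersect. For two-sided bands this property gives no control at all. Let the indices form a $0.1$-net of a sphere. If $|x|,|x'|>2z$, some index is out at both $x$ and $x'$: take a net point near the bisector of the acute angle between their lines. Yet $\Pr\{|x|>2z\}\to1$ as the dimension grows.

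**7C. Sharpness of Theorem 3.** For the $2^k$ vectors with coordinates $\pm k^{-1/2}$, the expected maximum is $R=(2k/\pi)^{1/2}$, while $\Pr\{\min|x_u|\le\delta\}\le2^k\delta$. The order $R^2$ in the exponent of the distance therefore cannot be improved.

**7D. Another universal rule.** By Székely and Bakirov (2003), $\Pr\{\int Z^2\,{\rm d}\mu>z^2\}\le\alpha$ whenever $\alpha\le0.215$. That rule can be triggered by a single high spike. Counting time outside the band limits the influence of any period to its weight, and it can be done by eye.

**7E. Open cases.** Theorem 2 leaves $q=\frac23$ undecided. For $q<\frac12$, independent blocks and (1.1) place every limit point of $M(q,z)/\alpha$, as $z\to\infty$, between $\lceil1/q\rceil-1$ and $1/q$. We conjecture that the lower value is the limit. Chi-square statistics with several degrees of freedom are not treated here.

## 8. Examples and lower bounds

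Below, $X,Y,\xi_1,\xi_2,\ldots$ are independent standard normal variables. Each example uses $N$ of the $\xi_j$, and $S$ converges almost surely to a limit $S_\infty$ as $N\to\infty$. Fatou's lemma then gives $M(q,z)\ge\Pr\{S_\infty>q\}$.

**Example 8.1. The lower bound in Theorem 1.** Let $Z_j=Y\cos\varepsilon+\xi_j\sin\varepsilon$ for $j\le N$. The fraction of these that are out tends to
$$F(Y)=\bar\Phi\Bigl(\frac{z-Y\cos\varepsilon}{\sin\varepsilon}\Bigr)+\bar\Phi\Bigl(\frac{z+Y\cos\varepsilon}{\sin\varepsilon}\Bigr).$$
This function has its unique minimum $b=2\bar\Phi(z/\sin\varepsilon)$ at zero. Take $\varepsilon>0$ so small that $b<\frac12$.

Before normalising, give $X$ weight $1-2b$ and give each $Z_j$ weight $1/N$. Then $S_\infty>\frac12$ exactly when
$$(1-2b)1\{|X|>z\}+F(Y)>1-b.$$
This holds almost surely on $\{|X|>z\}$. It also holds when $|Y|\cos\varepsilon\ge2z$, since then $1-F(Y)\le b/2$. Hence
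$$M(\tfrac12,z)\ge\alpha+2(1-\alpha)\bar\Phi(2z/\cos\varepsilon).$$
Let $\varepsilon\to0$.

**Example 8.2. Proof of Theorem 2(b).** If $q<\frac23$, we can choose $a$ with $\max(2q-1,0)<a<1-q$. Give $X$ weight $a$, and share the remaining weight equally among the $2N$ variables
$$Z_{j,\pm}=X\cos\varepsilon+2^{-1/2}(\pm Y+\xi_j)\sin\varepsilon.$$
Let $F(X,Y)$ be the limiting fraction of these that are out, and put $h=\sqrt2\,z\tan(\varepsilon/2)$.

When $|X|>z$, counting only those that are out on the same side as $X$ gives
$$F(X,Y)\ge\tfrac12\{\Phi(Y-h)+\Phi(-Y-h)\}\ge\tfrac12-h.$$
Fix $\varepsilon>0$ so small that $(1+a)/2-h>q$. Then $S_\infty>q$ throughout $\{|X|>z\}$.

When $|X|\le z$, we have $F(X,Y)\to1$ as $|Y|\to\infty$, uniformly in $X$. Since $1-a>q$, the event $\{S_\infty>q\}$ also contains a part of $\{|X|\le z\}$ with positive probability. Thus $M(q,z)>\alpha$.
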